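\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\setlist[enumerate]{itemsep=0.5ex,topsep=1ex,parsep=0pt,label=(\alph*),leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gq}{\mathrm{Gq}(P,Q)}
\newcommand{\cay}{\mathsf{cay}}
\newcommand{\qgeo}{\mathsf{qgeo}}
\newcommand{\pol}{\mathsf{pol}}

\title{Generalized Quadratic Matrix Manifolds:\\ Short Proofs from a Cayley Chart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the solution set $\Gq\subseteq\R^{n\times p}$ of $X^\top QX=P$ for invertible $P$ and $Q$ of the same symmetry type.
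Peng and Gao proved that this set is a closed embedded submanifold, decided when it is compact, and equipped it with Cayley, quasi-geodesic, and polar retractions.
We give short proofs of these results.
The main step is to write the implicit equation of the Cayley retraction for arbitrary matrices, with no constraint imposed.
It splits into two equations that can be solved on sight in either direction, and it defines a chart of the ambient space that straightens $\Gq$.
This one computation yields the submanifold property, the tangent space, the Cayley retraction, and its inverse.
It also shows that the Cayley retraction is a diffeomorphism on its whole domain and identifies the image.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Fix integers $1\le p\le n$, a sign $\varrho\in\{+1,-1\}$, and invertible matrices $P\in\R^{p\times p}$ and $Q\in\R^{n\times n}$ with $P^\top=\varrho P$ and $Q^\top=\varrho Q$.
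Our subject is the set
\begin{equation*}
    \Gq:=\{X\in\R^{n\times p}:X^\top QX=P\},
\end{equation*}
which we assume to be nonempty.
The Stiefel manifold $\mathrm{St}(p,n)$, the symplectic Stiefel manifold $\mathrm{Sp}(p,n)$, and the indefinite Stiefel manifolds all have this form.
Optimization methods on such sets need a retraction, which turns a tangent vector into a feasible point, and some of them also need its inverse~\cite{AMS,ZS}.

Peng and Gao~\cite{PG} treat all these sets together.
They show that $\Gq$ is a closed embedded submanifold that is compact only in the definite case~\cite[Prop.~2, Sec.~3.3]{PG}, and their three theorems construct three retractions on it.
The first, on the Cayley retraction, has the most laborious proof.
Feasibility is checked first, the inverse formula is then verified by one computation in each direction, and the inverse function theorem finally supplies a neighborhood on which the map is a diffeomorphism.

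We reprove the structure result and all three theorems at full strength, assuming no statement of~\cite{PG}.
The simplifications are the following.
\begin{enumerate}
    \item We drop the requirements that the step be tangent and that the endpoint be feasible.
    The Cayley equation then has as many free unknowns on one side as on the other, and a single elimination solves it both ways (Lemma~\ref{lem:chart}).
    One identity shows afterwards that the step is tangent exactly when the endpoint is feasible.
    The submanifold property and the Cayley theorem are corollaries, the latter in a stronger, global form.
    \item We prove unboundedness by applying rank-one isometries to one point.
    This replaces the reduction to canonical pairs and the appeal to known results about them.
    \item We verify the quasi-geodesic retraction without a differential equation, and the polar retraction without the theory of generalized polar decompositions.
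\end{enumerate}
The main gain is~(a).
Neither the submersion theorem nor the inverse function theorem is used anywhere, and the only results quoted beyond elementary linear algebra and calculus are two textbook facts needed for the polar retraction.

Section~\ref{sec:preliminaries} sets up the notation.
Section~\ref{sec:structure} builds the chart and deduces the manifold structure, Section~\ref{sec:retraction} treats the retractions, and Section~\ref{sec:conclusion} concludes.

\subsection{Existing Proofs on Stiefel-Type Manifolds}

Our starting equation is the Crank--Nicolson form of the Cayley update used by Wen and Yin~\cite{WY} on $\mathrm{St}(p,n)$.
Jiang and Dai~\cite[Eq.~(3.11)]{JD} split the update along $\mathrm{range}(X)$ and its complement and found the $p\times p$ matrix called $J$ below.
They reach it by undetermined coefficients and identify their scheme with the Cayley update in a separate proposition.
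The same matrix occurs as a Schur complement in the work of Mac\'ias-Virg\'os et al.~\cite{MPT} and of Kume and Yamada~\cite[Prop.~2.2]{KY}.
The former invert a related Cayley map by taking the skew part of this matrix~\cite[Eq.~(13)]{MPT}, a step that we also use.
The latter prove the global diffeomorphism property on $\mathrm{St}(p,n)$.
Closed-form inverses were given by Zhu and Sato~\cite[Sec.~5.1]{ZS} on $\mathrm{St}(p,n)$ and by Bendokat and Zimmermann~\cite[Props.~5.2--5.3]{BZ} on $\mathrm{Sp}(p,n)$.
The retraction itself is due to Gao et al.~\cite{GSAS} in the symplectic case and to Tiep and Son~\cite{TS} in the indefinite case.

Thus the formulas for the retraction and its inverse are known, and what changes here is the argument; see Table~\ref{tab:proofs}.
The proofs in the table take the manifold as given and work under its constraints.
We work in the ambient space, as one classically does with the Cayley transform of square matrices~\cite{Weyl}.
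No basis of a complement is chosen, no block matrix is inverted, and no formula is substituted back into another to check that the two are inverse.
The usual regular-value proof of the submanifold property is short in itself, but it is no longer needed as a separate step.

\begin{table}[htb]
    \centering\small
    \caption{Routes to the inverse of the Cayley map.}
    \label{tab:proofs}
    \begin{tabular}{@{}lll@{}}
        \toprule
        Refs & Manifold & Route\\
        \midrule
        \cite{MPT,KY} & $\mathrm{St}(p,n)$ & completion of $X$ to an orthogonal matrix, then block inversion\\
        \cite{BZ} & $\mathrm{Sp}(p,n)$ & retraction property, $p\times p$ formula, and inverse in three steps\\
        \cite{PG} & $\Gq$ & feasibility, two inverse computations, inverse function theorem\\
        this work & $\Gq$ & one unconstrained elimination and one identity\\
        \bottomrule
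    \end{tabular}
\end{table}

\section{Preliminaries and Notation}
\label{sec:preliminaries}

\subsection{Notation}

We regard $\R^p$ and $\R^n$ as two distinct spaces carrying the forms $P$ and $Q$, and a star denotes the adjoint with respect to these forms.
That is, if $M$ maps a space with form $F_1$ to a space with form $F_2$, then $M^*:=F_1^{-1}M^\top F_2$.
For $M:\R^p\to\R^n$ this is the matrix $P^{-1}M^\top Q$, written $M^{(P,Q)}$ in~\cite{PG}, and
\begin{equation*}
    \Gq=\{X\in\R^{n\times p}:X^*X=I_p\}.
\end{equation*}
We have $(MN)^*=N^*M^*$ and $M^{**}=\varrho^2M=M$.
If $M$ maps a space to itself, then $M^*$ is similar to $M^\top$ and so has the same spectrum $\sigma(M)$, and the star commutes with inversion and with the exponential.
With $\kappa:=\|P^{-1}\|_2\|Q\|_2$, the spectral norm satisfies $\|M^*\|_2\le\kappa\|M\|_2$ for $M:\R^p\to\R^n$.

\subsection{Embedded Submanifolds and Retractions}

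A set $\mathcal{M}\subseteq\R^{n\times p}$ is an embedded submanifold of dimension $d$ if, for each $X\in\mathcal{M}$, there are a diffeomorphism $\Phi:\mathcal{U}\to\mathcal{V}$ between open subsets of $\R^{n\times p}$ and a $d$-dimensional linear subspace $L$ such that $\Phi(0)=X$ and $\Phi(\mathcal{U}\cap L)=\mathcal{V}\cap\mathcal{M}$.
The tangent space at $X$ is then $\mathrm{D}\Phi(0)[L]$.

As in~\cite{PG}, a retraction is a smooth map $(X,Z)\mapsto\mathcal{R}_X(Z)\in\mathcal{M}$, defined on an open neighborhood of the zero section of the tangent bundle, with $\mathcal{R}_X(Z)=X+Z+\mathcal{O}(\|Z\|_2^2)$ at each $X$.
All three maps in Section~\ref{sec:retraction} are given by smooth expressions in $(X,Z)$ on sets that are open in $(X,Z)$.
It therefore suffices to check that their values lie in $\mathcal{M}$ and that this expansion holds.

\section{The Manifold Structure of \texorpdfstring{$\Gq$}{Gq(P,Q)}}
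\label{sec:structure}

\subsection{The Cayley Chart}

Fix $X\in\Gq$ and put
\begin{equation*}
    \Pi:=I_n-XX^*,\qquad \mathrm{T}_X:=\{Z\in\R^{n\times p}:X^*Z+Z^*X=0\}.
\end{equation*}
Then $\Pi^2=\Pi=\Pi^*$, $\Pi X=0$, and $X^*\Pi=0$.
A matrix $M=X(X^*M)+\Pi M$ is determined by its two components $X^*M$ and $\Pi M$.
These can be prescribed freely, the first in $\R^{p\times p}$ and the second among the matrices annihilated by $X^*$.
For \emph{arbitrary} $Z,Y\in\R^{n\times p}$ we write
\begin{equation}\label{eq:symbols}
    A:=X^*Z,\qquad K:=\Pi Z,\qquad \Gamma:=XAX^*+KX^*-XK^*,\qquad C:=I_p+X^*Y.
\end{equation}

\begin{lemma}\label{lem:chart}
    The map $\Phi(Z):=(I_n-\frac12\Gamma)^{-1}(I_n+\frac12\Gamma)X$ is a diffeomorphism between the open sets
    \begin{equation*}
        \mathcal{U}:=\{Z\in\R^{n\times p}:\det(I_n-\tfrac12\Gamma)\ne0\}
        \quad\text{and}\quad
        \mathcal{V}:=\{Y\in\R^{n\times p}:\det C\ne0\}.
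    \end{equation*}
    It maps $\mathcal{U}\cap\mathrm{T}_X$ onto $\mathcal{V}\cap\Gq$, and $\Phi(Z)=X+Z+\mathcal{O}(\|Z\|_2^2)$.
\end{lemma}

\begin{proof}
    Consider the equation $(I_n-\frac12\Gamma)Y=(I_n+\frac12\Gamma)X$ in the pair $(Z,Y)$, that is,
    \begin{equation}\label{eq:midpoint}
        2(Y-X)=\Gamma(X+Y).
    \end{equation}
    Its right-hand side equals $X(AC-K^*\Pi Y)+KC$.
    Its two components are therefore $2\Pi Y=KC$ and $2C-4I_p=AC-K^*\Pi Y$.
    Inserting the first into the second shows that \eqref{eq:midpoint} is equivalent to
    \begin{equation}\label{eq:split}
        JC=2I_p,\qquad KC=2\Pi Y,\qquad\text{where } J:=I_p-\tfrac12A+\tfrac14K^*K.
    \end{equation}
    Every solution has $J$ and $C$ invertible.
    Given $Z$ with $J$ invertible, there is exactly one solution $Y$, determined by
    \begin{equation*}
        C=2J^{-1},\qquad \Pi Y=KJ^{-1}.
    \end{equation*}
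    Given $Y$ with $C$ invertible, there is exactly one solution $Z$, determined by
    \begin{equation*}
        K=2\Pi YC^{-1},\qquad A=2I_p+\tfrac12K^*K-4C^{-1}.
    \end{equation*}
    As a square linear system for $Y$, \eqref{eq:midpoint} has exactly one solution if and only if $Z\in\mathcal{U}$.
    Hence $J$ is invertible precisely on $\mathcal{U}$, and $\Phi$ is a bijection from $\mathcal{U}$ onto $\mathcal{V}$.
    The displayed formulas show that it is smooth in both directions.

    Now multiply \eqref{eq:midpoint} on the left by $(X+Y)^*$ and add the adjoint of the result.
    Since $\Gamma+\Gamma^*=X(A+A^*)X^*$ and $X^*(X+Y)=C$, we obtain
    \begin{equation}\label{eq:defect}
        4(Y^*Y-I_p)=C^*(A+A^*)C.
    \end{equation}
    As $C$ is invertible, $Y\in\Gq$ if and only if $Z\in\mathrm{T}_X$.
    Finally, $\Gamma$ is linear in $Z$ and $\Gamma X=XA+K=Z$, which gives the expansion of $\Phi$.
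\end{proof}

\subsection{Embedded Submanifold and Compactness}

The lemma settles the local structure.
For compactness we use the classical reflections and transvections of a bilinear form~\cite[Ch.~III]{Artin}.

\begin{proposition}\label{prop:manifold}
    The set $\Gq$ is a closed embedded submanifold of $\R^{n\times p}$, with dimension $np-p(p+\varrho)/2$ and tangent space $\mathrm{T}_X$ at $X$.
    It is compact if and only if $\varrho=+1$ and $P$, $Q$ are definite of the same sign.
    Otherwise it is unbounded.
\end{proposition}

\begin{proof}
    The set is closed because it is defined by polynomial equations.
    By Lemma~\ref{lem:chart} it is an embedded submanifold with tangent space $\mathrm{T}_X$.
    The matrix $M=X^\top QZ=PA$ ranges over all of $\R^{p\times p}$, and $Z\in\mathrm{T}_X$ means $M+\varrho M^\top=0$.
    These are $p(p+\varrho)/2$ independent linear conditions.

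    If $Q$ is symmetric definite, then $P=X^\top QX$ is definite of the same sign.
    Moreover $\lambda\|X\|_{\mathrm F}^2\le|\operatorname{tr}P|$ on $\Gq$, where $\lambda>0$ is the least modulus of an eigenvalue of $Q$.
    The set is therefore compact.

    In the remaining cases fix $X\in\Gq$.
    For $v\in\R^n$ and $c\in\R$, the matrix $H=I_n+c\,vv^\top Q$ satisfies
    \begin{equation*}
        H^\top QH=Q+c\,(1+\varrho+\varrho c\,v^\top Qv)\,Qvv^\top Q,
    \end{equation*}
    so $HX=X+c\,vv^\top QX$ lies in $\Gq$ whenever the factor in parentheses vanishes.
    If $\varrho=-1$, it always vanishes; choose $v$ with $v^\top QX\ne0$ and let $c\to\infty$.
    If $Q$ is symmetric indefinite, take a $Q$-orthogonal basis with $e_i^\top Qe_i=\pm1$.
    The vectors $u=e_i\pm e_j$, with $e_i$ and $e_j$ of opposite signs, satisfy $u^\top Qu=0$ and span $\R^n$.
    One of them thus has $u^\top QX\ne0$.
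    For $v=u+tQu$ we have $v^\top Qv=2t\|Qu\|_2^2+\mathcal{O}(t^2)$.
    With $c=-2/(v^\top Qv)$, the points $HX\in\Gq$ are unbounded as $t\downarrow0$.
\end{proof}

\section{Retraction}
\label{sec:retraction}

Throughout this section $X\in\Gq$, and we keep the symbols of \eqref{eq:symbols} and \eqref{eq:split}.
Tangency of $Z$ means $A^*=-A$.
The theorems are numbered as in~\cite{PG}.

\subsection{Cayley-Based Retraction}

For $Z\in\mathrm{T}_X$, the generator used in~\cite{PG} is $\Gamma_{X,Z}:=GX^*-XG^*$ with $G:=(I_n-\frac12XX^*)Z$.

\begin{theorem}\label{thm:cayley}
    The set $\mathcal{D}_X^{\cay}:=\{Z\in\mathrm{T}_X:\det(I_n-\frac12\Gamma_{X,Z})\ne0\}$ is open in $\mathrm{T}_X$ and contains every $Z\in\mathrm{T}_X$ with
    \begin{equation}\label{eq:ball}
        \|Z\|_2<\frac{2}{(2+\|XX^*\|_2)\,\kappa\,\|X\|_2}.
    \end{equation}
    On it, $\mathcal{R}_X^{\cay}(Z):=(I_n-\frac12\Gamma_{X,Z})^{-1}(I_n+\frac12\Gamma_{X,Z})X$ defines a retraction.
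    This map is a diffeomorphism from all of $\mathcal{D}_X^{\cay}$ onto $\{Y\in\Gq:-1\notin\sigma(X^*Y)\}$, with inverse
    \begin{equation}\label{eq:inverse}
        (\mathcal{R}_X^{\cay})^{-1}(Y)=2Y(I_p+X^*Y)^{-1}+2X(I_p+Y^*X)^{-1}-2X.
    \end{equation}
\end{theorem}

\begin{proof}
    From $G=K+\frac12XA$ and $A^*=-A$ we get $\Gamma_{X,Z}=\Gamma$.
    So $\mathcal{R}_X^{\cay}$ is the restriction of $\Phi$ to $\mathcal{U}\cap\mathrm{T}_X$, and Lemma~\ref{lem:chart} leaves only \eqref{eq:ball} and \eqref{eq:inverse} to be checked.
    Since $\Gamma=ZX^*-XZ^*\Pi$ and $\|\Pi\|_2\le1+\|XX^*\|_2$, condition \eqref{eq:ball} gives $\|\Gamma\|_2<2$, whence $I_n-\frac12\Gamma$ is invertible.
    For $Y=\mathcal{R}_X^{\cay}(Z)$, we read from \eqref{eq:split} that
    \begin{equation*}
        A=J^*-J=2(C^*)^{-1}-2C^{-1},\qquad K=2\Pi YC^{-1}=2(X+Y)C^{-1}-2X.
    \end{equation*}
    Thus $Z=XA+K$ is the right-hand side of \eqref{eq:inverse}.
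\end{proof}

\begin{remark}
    In~\cite[Thm.~1]{PG} the diffeomorphism is asserted on some neighborhood of $0$.
    Beyond that neighborhood, \eqref{eq:inverse} is shown to be a right inverse provided its value lies in $\mathcal{D}_X^{\cay}$, and a left inverse provided $I_p+X^*\mathcal{R}_X^{\cay}(Z)$ is invertible.
    Theorem~\ref{thm:cayley} contains these assertions and shows that both provisos always hold.
\end{remark}

\subsection{Quasi-Geodesic-Based Retraction}

The next formula goes back to Edelman et al.~\cite{EAS} on $\mathrm{St}(p,n)$ and to~\cite{GSAS} on $\mathrm{Sp}(p,n)$.
Its product form is also known; see~\cite{HML} and~\cite[Sec.~5.2]{PG}.
In~\cite{PG} both forms come from integrating a differential equation.
We pass from one to the other by an intertwining relation, similar to the low-rank reduction in~\cite[Prop.~3.8]{BZ}.

\begin{theorem}\label{thm:qgeo}
    The formula
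    \begin{equation*}
        \mathcal{R}_X^{\qgeo}(Z):=\begin{bmatrix}X&Z\end{bmatrix}e^{N}\begin{bmatrix}I_p\\0\end{bmatrix}e^{-A},
        \qquad N:=\begin{bmatrix}A&-Z^*Z\\I_p&A\end{bmatrix},
    \end{equation*}
    defines a retraction on the whole tangent bundle of $\Gq$.
\end{theorem}

\begin{proof}
    Let $B:=ZX^*-XZ^*$.
    Then $BX=XA+Z$ and $BZ=-XZ^*Z+ZA$, that is, $B\,[X\;\;Z]=[X\;\;Z]\,N$.
    Hence $e^B\,[X\;\;Z]=[X\;\;Z]\,e^N$, and $Y:=\mathcal{R}_X^{\qgeo}(Z)=e^BXe^{-A}$.
    Since $B^*=-B$ and $A^*=-A$, we have $Y^*Y=e^AX^*e^{-B}e^BXe^{-A}=I_p$.
    Both $A$ and $B$ are linear in $Z$, so to first order $Y$ equals $X+BX-XA=X+Z$.
\end{proof}

\subsection{Polar-Based Retraction}

We need two classical facts.
First, a real square matrix with no eigenvalue in $(-\infty,0]$ has exactly one square root with spectrum in the open right half-plane.
This principal root is real~\cite[Thm.~1.29]{Higham}, and it depends smoothly on the matrix by the Cauchy integral formula.
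Second, by Sylvester's theorem~\cite{BR}, the linear map $S\mapsto M_1S+SM_2$ is bijective when $\sigma(M_1)\cap\sigma(-M_2)=\emptyset$.

Inverting the polar retraction through such an equation is standard in the definite case~\cite{KFT,SA}.
The algebra below is that of~\cite[Sec.~5.3]{PG}.
We only observe that it suffices by itself and yields an explicit neighborhood.

\begin{theorem}\label{thm:polar}
    Let $\mathcal{D}_X^{\pol}:=\{Z\in\mathrm{T}_X:\|Z^*Z\|_2<1\}$.
    \begin{enumerate}
        \item The set $\mathcal{D}_X^{\pol}$ contains every tangent $Z$ with $\|Z\|_2<\kappa^{-1/2}$.
        On it, the formula $\mathcal{R}_X^{\pol}(Z):=(X+Z)(I_p+Z^*Z)^{-1/2}$ defines a retraction.
        \item Let $Y\in\Gq$ satisfy $\sigma(X^*Y)\cap\sigma(-Y^*X)=\emptyset$.
        Then
        \begin{equation}\label{eq:sylvester}
            X^*YS+SY^*X=2I_p
        \end{equation}
        has a unique solution $S_Y\in\R^{p\times p}$, and $S_Y^*=S_Y$.
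        If $\sigma(S_Y)$ lies in the open right half-plane and $Z:=YS_Y-X$ satisfies $\|Z^*Z\|_2<1$, then $Z\in\mathrm{T}_X$ and $\mathcal{R}_X^{\pol}(Z)=Y$.
        \item The points $Y$ meeting the three conditions in~{\upshape(b)} form an open neighborhood $\mathcal{V}_X$ of $X$ in $\Gq$.
        Its preimage $\mathcal{N}_X\subseteq\mathcal{D}_X^{\pol}$ is an open neighborhood of $0$, and $\mathcal{R}_X^{\pol}:\mathcal{N}_X\to\mathcal{V}_X$ is a diffeomorphism with inverse $Y\mapsto YS_Y-X$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    (a) The inclusion follows from $\|Z^*Z\|_2\le\kappa\|Z\|_2^2$.
    For $Z\in\mathcal{D}_X^{\pol}$, the eigenvalues of $I_p+Z^*Z$ have positive real part, so the principal root $S$ exists.
    As $S^*$ is a principal root of the same matrix, $S^*=S$.
    Tangency gives $(X+Z)^*(X+Z)=I_p+Z^*Z=S^2$, and hence $(X+Z)S^{-1}\in\Gq$.
    The expansion follows from $S=I_p+\mathcal{O}(\|Z\|_2^2)$.

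    (b) Sylvester's theorem gives existence and uniqueness, and $S_Y^*=S_Y$ because $S_Y^*$ also solves \eqref{eq:sylvester}.
    For any $S=S^*$, equation \eqref{eq:sylvester} says exactly that $YS-X\in\mathrm{T}_X$.
    Thus $Z$ is tangent, and $I_p+Z^*Z=(YS_Y)^*(YS_Y)=S_Y^2$.
    The spectral condition makes $S_Y$ the principal root, so $\mathcal{R}_X^{\pol}(Z)=Y$.

    (c) By Cramer's rule $S_Y$ is smooth in $Y$, and eigenvalues vary continuously, so $\mathcal{V}_X$ is open.
    It contains $X$ since $S_X=I_p$.
    By~(b), $Y\mapsto YS_Y-X$ is a smooth right inverse with values in $\mathcal{N}_X$.
    If $Z\in\mathcal{N}_X$ and $Y=\mathcal{R}_X^{\pol}(Z)$, then $Z=YS-X$ for the root $S=S^*$ of~(a).
    Since $Z$ is tangent, $S$ solves \eqref{eq:sylvester}, and so $S=S_Y$.
\end{proof}

\section{Conclusions and Perspectives}
\label{sec:conclusion}

The smooth structure of $\Gq$ and the whole Cayley theorem follow from the equation $2(Y-X)=\Gamma(X+Y)$, once it is read without constraints.
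Its components \eqref{eq:split} give a diffeomorphism of ambient open sets, and the identity \eqref{eq:defect} matches tangent vectors with feasible points.
The compactness criterion and the other two retractions need only short direct arguments.

We have not revisited the propositions of~\cite{PG} on metrics, Hessians, vector transports, and second-order corrections.
It would be interesting to know whether the chart of Lemma~\ref{lem:chart} also shortens those computations.

\end{document}
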